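# A short proof of internal stabilization for three semilinear reaction-diffusion PDEs with one actuated state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stabilization theorem of Kitsos, Katz and Fridman for three heat equations on an interval, coupled by a cascade reaction matrix. The actuators and a globally Lipschitz nonlinearity enter only the first equation, and the actuators satisfy an invertibility condition and a bound on their spillover. The theorem states that two linear matrix inequalities (LMIs) imply exponential decay at a prescribed rate under high-gain feedback, and that they are feasible when the number of actuators and then the gain are large. We obtain the first assertion from one identity and the second from one matrix limit. In the limit, the modal transformation on which the original proof is built disappears. It may therefore be replaced by any unit upper triangular matrix, including the identity. The same argument allows a weaker spillover bound. The original formulas contain three misprints, which we correct, and examples show that the first assertion fails without each correction.

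*Index Terms:* semilinear parabolic systems, underactuation, high-gain feedback, LMIs.

## I. Introduction

Systems of reaction-diffusion equations describe interacting species in ecology and chemistry [2], [3]. Often only one species can be acted upon, and the others must be steered through the coupling.

For a single semilinear equation, finite-dimensional controllers can be designed from a modal decomposition, provided that spillover into the remaining modes is accounted for [4]–[6]. For underactuated systems, unequal diffusion coefficients are an additional obstacle (see [7] for controllability). Kitsos and Fridman [8], [9] stabilized linear cascades by a triangular change of modal coordinates, determined by Sylvester equations, which equalizes these coefficients. Its precursor is an observer transformation of Kitsos, Besançon and Prieur [10]. Kitsos, Katz and Fridman [1] combined this change of coordinates with high gain to treat three equations with a Lipschitz nonlinearity in the actuated equation. We know of no other proof of their theorem.

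This note reproves [1, Theorem 1], with the three corrections listed in Remark 2, using two observations.

1. The two LMIs are the diagonal blocks of one quadratic form, namely the Lyapunov derivative plus two nonnegative terms. Their sufficiency thus follows from an identity.
2. After the high-gain scaling, the entries of a modal matrix on and above the diagonal are of lower order. *The diffusion coefficients lie on the diagonal, so there is no need to equalize them.* Feasibility can be checked at infinite gain, where all controlled modes have the same matrix.

The proof therefore needs no target system, and none of the five estimates (18), (29), (31), (37), (39) of [1]. The auxiliary exponent and the two successive enlargements of the number of actuators in [1] are replaced by one scalar inequality. The particular transformation of [1] is used only afterwards, to identify its LMIs as a special case of ours.

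The form of the controller, the Lyapunov functional, the LMIs and the order in which the parameters are chosen all come from [1]. High-gain scaling is classical [11]. Adding nonnegative terms to a Lyapunov derivative is the S-procedure [12], combined with Parseval's identity as in [5], [6]. Testing an LMI at the limiting value of a parameter is customary for singular perturbations (see, e.g., [13]).

Section II states the problem, and Section III contains the theorem and its proof. Section IV shows that the corrections are necessary, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. We write $\operatorname{Sym}(X)=(X+X^\top)/2$, and use $\operatorname{col}$ and $\operatorname{diag}$ for block columns and block diagonal matrices. The symbol $\otimes$ is the Kronecker product, $I$ is an identity matrix, and $*$ is a block determined by symmetry.

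## II. Problem formulation

For $t>0$ and $0<x<L$, let $z(t,x)\in\mathbb R^3$ obey

$$
\begin{aligned}
&z_t=Dz_{xx}+Qz+Bf_1(z)+B\sum_{j=1}^N b_j(x)u_j(t),\\
&c_{11}z(t,0)+c_{12}z_x(t,0)=0,\qquad c_{21}z(t,L)+c_{22}z_x(t,L)=0,\\
&z(0,\cdot)=z^0 .
\end{aligned}\tag{1}
$$

Here $D=\operatorname{diag}\{d_1,d_2,d_3\}\succ0$, $B=\operatorname{col}\{1,0,0\}$, $b_j\in L^2(0,L)$, and $(c_{i1},c_{i2})\ne(0,0)$ for $i=1,2$. The reaction matrix is $Q=Q_0+Q_1$, where $Q_1$ is upper triangular and

$$
Q_0=\begin{pmatrix}0&0&0\\ q_{2,1}&0&0\\ 0&q_{3,2}&0\end{pmatrix}.
$$

This is the system of [1, Theorem 1], where the nonlinearities of the second and third equations are also assumed to vanish.

**Assumption 1.** *$q_{2,1}q_{3,2}\neq0$.*

The pair $(Q_0,B)$ is then controllable. Fix any row $K_0$ for which $A_0:=Q_0+BK_0$ is Hurwitz.

**Assumption 2.** *The map $f_1:L^2(0,L;\mathbb R^3)\to L^2(0,L)$ is globally Lipschitz with constant $\ell>0$, and $f_1(0)=0$.*

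Let $\lambda_1<\lambda_2<\cdots\to\infty$ be the eigenvalues of $-d^2/dx^2$ under the boundary conditions of (1). Let $(\varphi_n)$ be a corresponding orthonormal basis of eigenfunctions. Put

$$
\mathcal B_n=\operatorname{col}\{\langle b_j,\varphi_n\rangle\}_{j=1}^N,\qquad
\mathcal B_{N\times N}=\operatorname{col}\{\mathcal B_n^\top\}_{n=1}^N,
$$

$$
s_N=\sum_{n>N}|\mathcal B_n|^2=\sum_{k=1}^N\big(\|b_k\|^2-|\mathcal B_k|^2\big).
$$

**Assumption 3.** *For every $N$ the matrix $\mathcal B_{N\times N}$ is invertible, and*

$$
\mu_N:=\sqrt{s_N}\,|\mathcal B_{N\times N}^{-1}|=o(\lambda_{N+1})\qquad(N\to\infty).
$$

**Remark 1.** The hypothesis in [1] is $\mu_N^2\le\eta\lambda_{N+1}^\beta$ with $\beta<1$. It implies the growth condition of Assumption 3, which in fact admits every $\beta<2$.

**Problem 1.** *Given $\delta>0$, find $N$ and a static linear feedback under which all solutions of (1) satisfy*

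$$
\|z(t,\cdot)\|\le Me^{-\delta t}\|z^0\|,\qquad t\ge0,\tag{2}
$$

*for some constant $M$.*

## III. Stabilization method

Let $z_n=\int_0^Lz\varphi_n\,dx\in\mathbb R^3$ and $u=\operatorname{col}\{u_j\}_{j=1}^N$. Projecting (1) on $\varphi_n$ gives

$$
\dot z_n=(Q-\lambda_nD)z_n+F_n+U_n,\qquad
F_n=B\langle f_1(z),\varphi_n\rangle,\quad U_n=B\mathcal B_n^\top u.\tag{3}
$$

For each $n$, choose **any** upper triangular $T_n\in\mathbb R^{3\times3}$ with unit diagonal and **any** row $G_n\in\mathbb R^{1\times3}$, both independent of the gain $\gamma\ge1$. The reader may keep in mind $T_n=I$ and $G_n=0$. Set

$$
\Gamma=\operatorname{diag}\{\gamma^3,\gamma^2,\gamma\},\qquad S_n=\Gamma^{-1}T_n,\qquad k_n=K_0-\gamma^{-4}G_n\Gamma ,
$$

and apply the feedback

$$
u=\gamma^4\mathcal Qy,\qquad
y=\operatorname{col}\{S_nz_n\}_{n=1}^N,\qquad
\mathcal Q=\mathcal B_{N\times N}^{-1}\operatorname{diag}\{k_n\}_{n=1}^N.\tag{4}
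$$

For $n\le N$ we have $U_n=\gamma^4Bk_nS_nz_n$ and $S_nB=\gamma^{-3}B$. With $F^N=\operatorname{col}\{F_n\}_{n=1}^N$, it follows that

$$
\dot y=\mathcal Ay+\gamma^{-3}F^N,\qquad
\mathcal A=\operatorname{diag}\{A_n\}_{n=1}^N,\qquad
A_n=S_n(Q-\lambda_nD)S_n^{-1}+\gamma Bk_n.\tag{5}
$$

For well-posedness we use the following standard fact [14, Theorem 3.3.3 and Corollary 3.3.5, with $\alpha=0$]. Let $A$ be self-adjoint and bounded below on a Hilbert space $H$, and let $g:H\to H$ be globally Lipschitz. Then $\dot z=-Az+g(z)$ has a unique solution on $[0,\infty)$ for each initial value in $H$. It is continuous for $t\geq 0$, and for $t>0$ it is differentiable and lies in the domain of $A$. The closed loop (1), (4) has this form with $H=L^2(0,L;\mathbb R^3)$ and $A=-D\partial_x^2$. This justifies (3) and the differentiation below.

Two quantities are nonnegative along solutions. With $\mathcal M=\operatorname{diag}\{S_n^{-\top}S_n^{-1}\}_{n=1}^N$, they are

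$$
\begin{aligned}
E_0&=\ell^2\Big(y^\top\mathcal My+\sum_{n>N}|z_n|^2\Big)-\sum_{n\ge1}|F_n|^2,\\
E_1&=\gamma^8s_N|\mathcal Qy|^2-\sum_{n>N}|U_n|^2 .
\end{aligned}
$$

Indeed, $E_0=\ell^2\|z\|^2-\|f_1(z)\|^2$ by Parseval's identity, and $E_1\ge0$ because $|U_n|\le|\mathcal B_n||u|$.

Take $0\prec P\in\mathbb R^{3\times3}$ and $\rho,\alpha_0,\alpha_1>0$. Put $\bar P=I_N\otimes P$ and

$$
V=\frac12y^\top\bar Py+\frac\rho2\sum_{n>N}|z_n|^2 .
$$

By (3) and (5), for $t>0$,

$$
\dot V+2\delta V=y^\top\bar P\big[(\mathcal A+\delta I)y+\gamma^{-3}F^N\big]
+\rho\sum_{n>N}z_n^\top\big[(Q-\lambda_nD+\delta I)z_n+F_n+U_n\big].
$$

Add $\frac\rho2(\alpha_0E_0+\alpha_1E_1)$ and collect terms in $\xi=\operatorname{col}\{y,\tfrac12F^N\}$ and $\zeta_n=\operatorname{col}\{z_n,\tfrac12F_n,\tfrac12U_n\}$. This gives the identity

$$
\dot V+2\delta V+\frac\rho2(\alpha_0E_0+\alpha_1E_1)
=\xi^\top\Phi\xi+\rho\sum_{n>N}\zeta_n^\top\Psi_n\zeta_n-\frac{3\alpha_0\rho}{8}|F^N|^2,\tag{6}
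$$

where

$$
\begin{aligned}
\Phi&=\begin{bmatrix}\Phi_{11}&\gamma^{-3}\bar P\\ *&-\frac{\alpha_0\rho}{2}I\end{bmatrix},\\[2pt]
\Phi_{11}&=\operatorname{Sym}\big(\bar P(\mathcal A+\delta I)\big)+\frac{\alpha_0\rho\ell^2}{2}\mathcal M+\frac{\alpha_1\rho\gamma^8s_N}{2}\mathcal Q^\top\mathcal Q,\\[2pt]
\Psi_n&=\begin{bmatrix}\operatorname{Sym}(Q)-\lambda_nD+\big(\delta+\frac{\alpha_0\ell^2}{2}\big)I&I&I\\ *&-2\alpha_0I&0\\ *&*&-2\alpha_1I\end{bmatrix}.
\end{aligned}\tag{7}
$$

We can now state the result.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta>0$, and let $K_0,T_n,G_n$ be as above.*

*(i) Given $N$, $\gamma\ge1$ and $\rho>0$, suppose that some $P\succ0$ and $\alpha_0,\alpha_1>0$ satisfy*

$$
\Phi\prec0,\qquad\Psi_{N+1}\prec0.\tag{8}
$$

*Then the solution of (1), (4) satisfies (2) for every $z^0\in L^2(0,L;\mathbb R^3)$, with*

$$
M^2=\max\{\rho,\ |P|\tau^2\gamma^{-2}\}\cdot\max\{\rho^{-1},\ |P^{-1}|\tau^2\gamma^6\},\tag{9}
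$$

*where $\tau=\max_{n\le N}\max\{|T_n|,|T_n^{-1}|\}$.*

*(ii) For every sufficiently large $N$ there is $\gamma_N$ such that (8) is feasible for all $\gamma\ge\gamma_N$ and all $\rho>0$. For fixed $N$, the solutions of (8) can be chosen so that $M=O(\gamma^{5/2})$.*

*Proof.* (i) For $n>N$ we have $\Psi_n\preceq\Psi_{N+1}\prec0$. Hence (6) gives $\dot V+2\delta V\le0$, and so $V(t)\le e^{-2\delta t}V(0)$. Since $|S_n|\le\tau\gamma^{-1}$ and $|S_n^{-1}|\le\tau\gamma^3$, the functional $2V$ is at most $\|z\|^2$ times the first factor in (9), and at least $\|z\|^2$ divided by the second. This proves (2).

(ii) Let $P\succ0$ solve the Lyapunov equation $\operatorname{Sym}(PA_0)=-I$, and set

$$
p=|P|,\qquad a=1+2p|K_0|\mu_N,\qquad
\alpha_0=a,\qquad\alpha_1=\frac1a,\qquad\rho=\frac{4p^2}{a\gamma^7}.\tag{10}
$$

It suffices to treat this $\rho$, because multiplying $P$ and $\rho$ by the same positive number changes neither (8) nor (9).

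By the Schur complement, $\Psi_{N+1}\prec0$ is equivalent to

$$
\lambda_{N+1}D\succ\operatorname{Sym}(Q)+\Big(\delta+\frac{a\ell^2}2+\frac1{2a}+\frac a2\Big)I .
$$

As $a\ge1$, this holds whenever

$$
\lambda_{N+1}\min_id_i>|Q|+\delta+a\Big(1+\frac{\ell^2}2\Big).\tag{11}
$$

Condition (11) does not involve $\gamma$, and it holds for all large $N$ because $a=o(\lambda_{N+1})$.

Now fix $N$. By the Schur complement and division by $\gamma$, the inequality $\Phi\prec0$ is equivalent to

$$
\frac1\gamma\operatorname{Sym}\big(\bar P(\mathcal A+\delta I)\big)
+\frac{2p^2\ell^2}{\gamma^8}\mathcal M
+\frac{2p^2s_N}{a^2}\mathcal Q^\top\mathcal Q
+\frac{\bar P^2}{2p^2}\prec0.\tag{12}
$$

Let $\gamma\to\infty$. The map $X\mapsto\Gamma^{-1}X\Gamma$ multiplies the $(i,j)$ entry of $X$ by $\gamma^{i-j}$. Therefore

$$
\Gamma^{-1}T_n\Gamma\to I,\qquad\gamma^{-1}\Gamma^{-1}(Q-\lambda_nD)\Gamma\to Q_0 .
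$$

Conjugating the second matrix by the first gives $\gamma^{-1}S_n(Q-\lambda_nD)S_n^{-1}\to Q_0$. Also, $|\Gamma|=\gamma^3$ gives $k_n\to K_0$ and $\mathcal M=O(\gamma^6)$. Thus

$$
\gamma^{-1}\mathcal A\to I_N\otimes A_0,\qquad
\gamma^{-8}\mathcal M\to0,\qquad
\mathcal Q\to\mathcal B_{N\times N}^{-1}(I_N\otimes K_0).\tag{13}
$$

The left side of (12) consequently converges to a symmetric matrix whose largest eigenvalue is at most

$$
-1+\frac{2p^2|K_0|^2\mu_N^2}{a^2}+\frac12=-\frac12+\frac{(a-1)^2}{2a^2}<0 .
$$

So (12) holds for all large $\gamma$. Finally, (9) and (10) give $M^2=O(\gamma^{-2}\cdot\gamma^7)$. ∎

It remains to recognize the theorem of [1] as a special case. Its transformation corresponds to

$$
\begin{gathered}
T_n=\begin{pmatrix}1&\kappa\lambda_n&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
\kappa=\frac{d_3-d_2}{q_{2,1}},\\[2pt]
G_n=\big(\lambda_n(2d_3-d_1-d_2),\ \ \kappa\lambda_n^2(d_1-d_3),\ \ 0\big).
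\end{gathered}\tag{14}
$$

**Corollary 1** ([1, Theorem 1], corrected as in Remark 2)**.** *Under Assumptions 1–3 and with the choice (14), Theorem 1 holds with*

$$
A_n=\gamma A_0-d_3\lambda_nI+S_nQ_1S_n^{-1}.\tag{15}
$$

*Proof.* To conjugate by $T_n$, add $\kappa\lambda_n$ times the second row to the first, and then subtract $\kappa\lambda_n$ times the first column from the second. This gives

$$
T_n(Q_0-\lambda_nD)T_n^{-1}
=\begin{pmatrix}\lambda_n(d_3-d_1-d_2)&\kappa\lambda_n^2(d_1-d_3)&0\\ q_{2,1}&-\lambda_nd_3&0\\0&q_{3,2}&-\lambda_nd_3\end{pmatrix}
=Q_0-d_3\lambda_nI+BG_n .
$$

Substitute this in (5). We have $\Gamma^{-1}Q_0\Gamma=\gamma Q_0$, and the two terms containing $G_n$ cancel. ∎

**Remark 2.** With (14) and (15), the feedback (4) is the law (23), (25) of [1], and (8) is the pair of LMIs (44), (45) there. In that notation, $y=\bar y^N$, $\ell=\ell_1$ and $S_nQ_1S_n^{-1}=\overline J_n$, and the product $\bar P\overline{\mathcal J}_N$ is read as its symmetric part. The agreement is exact apart from three misprints in [1].

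- (a) The term $\delta I$ occurs in the tail condition in (44), but is lost in its Schur form (45).
- (b) From (38) onward, the Lipschitz constant appears where its square is needed.
- (c) The first entry of $G_n$ in (20) is printed as $\lambda_n(d_2-d_1)$, which is correct for all $n$ only when $d_2=d_3$.

Section IV shows that each misprint makes the implication "LMIs $\Rightarrow$ (2)" false. The other conclusions of [1] hold even as printed. The printed LMIs are feasible for large $N$ and $\gamma$, since their matrices also satisfy (13), and the proof of (ii) works with $\ell$ in place of $\ell^2$ and with $\delta$ deleted from $\Psi_{N+1}$. The printed controller achieves (2) for large $N$ and $\gamma$, since Theorem 1 allows arbitrary rows $G_n$.

**Remark 3.** Taking $T_n=I$ and $G_n=0$ solves Problem 1 with the feedback

$$
u=\mathcal B_{N\times N}^{-1}\operatorname{col}\big\{K_0\operatorname{diag}\{\gamma,\gamma^2,\gamma^3\}\,z_n\big\}_{n=1}^N ,
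$$

for any $N$ satisfying (11) and all large $\gamma$. The choice of $T_n$ and $G_n$ may still affect how large $\gamma$ has to be, and we make no claim about which choice is best.

## IV. Numerical examples

The following examples can be checked by hand. All use Dirichlet conditions, $q_{2,1}=q_{3,2}=1$, $Q_1=0$, $b_j=\varphi_j$, $N=1$ and $\alpha_0=\alpha_1=1$. Thus $\lambda_n=\pi^2n^2/L^2$, $|Q|=1$ and $s_N=\mu_N=0$, so that $a=1$ in (10).

In the first two examples, $L=1$ and $D=I$, so misprint (c) has no effect. The verification of (12) did not use (11). It therefore gives $\Phi\prec0$ for large $\gamma$, with either $\ell$ or $\ell^2$ in $\Phi_{11}$.

*Example 1 (misprint (a)).* Let $f_1=0$, $\ell=1$ and $\delta=40$. The printed tail LMI holds, since $4\pi^2>|Q|+\frac12+1$. However,

$$
z=e^{-4\pi^2t}\varphi_2(x)\operatorname{col}\{0,0,1\}
$$

solves the closed loop, and $4\pi^2<40$. Hence (2) fails.

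*Example 2 (misprint (b)).* Let $f_1(z)=50B^\top z$, $\ell=50$ and $\delta=1$. The tail LMI with $\ell$ in place of $\ell^2$ holds even after $\delta$ is restored, since $4\pi^2>|Q|+\delta+25+1=28$. However, the first component $w$ of the second mode obeys $\dot w=(50-4\pi^2)w$. The closed loop is unstable.

*Example 3 (misprint (c)).* Let $D=\operatorname{diag}\{1,1,3\}$, $f_1=0$, $\gamma=2$, $P=I$, $\rho=\delta=1$ and $\ell=\lambda_1^{-2}$. Let $L\to0$, so that $\lambda_1\to\infty$. Since $\mathcal M=O(\lambda_1^2)$, the block $\Phi_{11}$ formed from (15) equals $-3\lambda_1I+O(1)$, with either $\ell$ or $\ell^2$. The upper left block of $\Psi_2$ equals $-4\lambda_1D+O(1)$. Both LMIs therefore hold for small $L$.

The printed $G_1$ has first entry $0$ instead of $4\lambda_1$. With it, the actual matrix (5) of the first mode is

$$
A_1=2A_0+\lambda_1\operatorname{diag}\{1,-3,-3\}.
$$

For small $L$ this matrix has an eigenvalue with positive real part, so the closed loop is unstable.

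## V. Conclusion

With three misprints corrected, the stabilization theorem of [1] follows from the identity (6) and the limit (13). The argument does not require the diffusion coefficients to be equalized, and it needs only $\mu_N=o(\lambda_{N+1})$. Like the original theorem, it assumes that the nonlinearity enters only the actuated equation. Nonlinearities in the other two equations are not treated here.
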